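# A Short Proof of Polylogarithmic Regret in Adaptive Control of Autoregressive Exogenous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Lale, Azizzadenesheli, Hassibi and Anandkumar (2021) states that online gradient descent with closed-loop least squares attains $\mathrm{polylog}(T)$ regret on an unknown autoregressive exogenous (ARX) system. It assumes strongly convex costs and persistently exciting policies. We give a short proof that uses two standard martingale inequalities and is otherwise deterministic. It requires excitation only from the policy we compete against, and it allows adaptively chosen costs. The $\tilde O(\sqrt T)$ bound for the explore and commit approach follows from the same inequality. The step sizes are an input of the algorithm, and we restart them in each epoch. We show that the unrestarted schedule in the appendix of Lale et al. (2021) can incur regret $\Omega(T^{1/6})$.

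## 1. Introduction

**Autoregressive Exogenous (ARX) Systems:** An ARX system $\Theta=(A,B,C,F)$ evolves as

$$x_{t+1}=Ax_t+Bu_t+Fy_t,\qquad y_t=Cx_t+e_t, \tag{1}$$

with hidden state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^p$, output $y_t\in\mathbb R^m$ and noise $e_t$. This class contains the predictor form of LQG systems.

**Finite-time System Identification and Adaptive Control:** An agent that does not know $\Theta$ must learn it from data generated by its own feedback. For strongly convex costs, Lale et al. (2021, Section 4.3) state that this costs only $\mathrm{polylog}(T)$ regret. That theorem is our subject. We do not treat their separate optimism-based algorithm for quadratic costs.

Their argument follows Lale et al. (2020). It proves that the adaptive closed loop is exciting by matrix concentration and a covering of the policy set. It then splits the regret into five terms and invokes the theory of conditionally strongly convex losses with memory from Simchowitz et al. (2020).

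**Table 1:** Comparison of the two arguments.

| Ingredient | Lale et al. (2021) | This work |
|---|---|---|
| Excitation assumed for | Every playable policy | The comparator |
| Closed-loop excitation | Matrix Azuma and covering | Triangle inequality |
| Online learning | Stochastic theorem for losses with memory | Pathwise telescoping |
| Step sizes | One schedule | Restarted in each epoch |

**Contributions:** We organize the proof around one quantity, the total squared distance $E$ between the trajectories of the agent and the comparator. Let $\varepsilon_i$ be the model error in the epoch that starts at time $t_i$, and let $\tau$ be the warm-up length. Up to logarithmic factors on the right-hand sides, we prove two inequalities.

1. **Control:** Gradient descent gives $\mathrm{Regret}+cE\lesssim \tau+\sum_i t_i\varepsilon_i^2$ for a constant $c>0$.
2. **Identification:** The comparator's trajectory is exciting and the agent's is within squared distance $E$ of it. This gives $t_i\varepsilon_i^2\lesssim 1+E/\tau$.

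With a polylogarithmic warm-up, the term $cE$ absorbs $E/\tau$, which proves the theorem.

We also correct two details in the appendix of Lale et al. (2021): the step-size schedule and the displayed excitation matrix. Both are discussed in Section 4.3.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, the Frobenius norm and cardinality. Intervals consist of integers, and signals vanish at negative times. Fix $T\ge3$ and $\delta\in(0,1)$, and put $\Lambda=\log(T/\delta)$.

The algorithm has a model length $h$ and a policy length $h'$, both $O(\Lambda)$. Let $N=2h+2n+h'$. A *filter* $X=\sum_{k\ge0}X_kz^k$ acts on signals by $(Xv)_t=\sum_kX_kv_{t-k}$. Its truncation to degree $h$ is $[X]_h$. Define

$$\|X\|_1=\sum_{k\ge0}|X_k|,\qquad \|X\|^2=\sum_{k=0}^N|X_k|^2 .$$

The norm $\|\cdot\|_1$ is submultiplicative, and $\|XY\|\le\|X\|\,\|Y\|_1$.

**Assumption 1 (Sub-Gaussian Noise).** The noise is adapted to a filtration $(\mathcal F_t)$. For all $\gamma\in\mathbb R$ and all coordinates $j$,

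$$\mathbb E[\exp(\gamma e_{t,j})\mid\mathcal F_{t-1}]\le \exp(\gamma^2R^2/2),\qquad \mathbb E[e_te_t^\top\mid\mathcal F_{t-1}]=\Sigma_E\succeq\sigma_e^2I\succ0 .$$

The exploration variables $\zeta_t\sim\mathcal N(0,\sigma_u^2I)$ are adapted, and $\zeta_t$ is independent of $(\mathcal F_{t-1},e_t)$.

**Assumption 2 (Stability).** The matrices $A$ and $A+FC$ are stable, and $|A^h|,|(A+FC)^h|\le1/T$.

Both stability conditions appear in Lale et al. (2021, Section 2 and Appendix A). The bounds hold for their choice $h=c_h\log T$ with a large enough constant $c_h$.

Constants, including those in $\lesssim$ and $O(\cdot)$, may depend on the system, $x_0$, the noise parameters, an upper bound on $N/\Lambda$, and the parameters $\lambda,\kappa,r,\mu,L,\alpha$ below. They never depend on $T$, $\delta$, $\tau$ or the excitation level $\sigma$. The constant $c_0$ is chosen last and is sufficiently large.

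## 3. System Identification

Collect the Markov parameters in the filters

$$P=\sum_{k\ge1}CA^{k-1}Bz^k,\qquad D=I-\sum_{k\ge1}CA^{k-1}Fz^k,\qquad \Gamma=[\,D\;\;{-P}\,].$$

Let $w_t=(y_t,u_t)$, and let $b_t=e_t+CA^tx_0$ be the output uncertainty. Unrolling (1) gives $\Gamma w=b$, or equivalently $y=D^{-1}b+Gu$, where

$$D^{-1}=I+\sum_{k\ge1}C(A+FC)^{k-1}Fz^k,\qquad G=D^{-1}P=\sum_{k\ge1}C(A+FC)^{k-1}Bz^k .$$

By Assumption 2,

$$\|X\|_1\lesssim1\quad\text{and}\quad\|X-[X]_h\|_1\lesssim 1/T\qquad\text{for }X\in\{\Gamma,D^{-1},G\}. \tag{2}$$

With the regressors $\phi_s=(w_{s-1},\dots,w_{s-h})$ and a fixed $\lambda>0$, the estimate at time $t$ is

$$\hat{\mathcal G}=\arg\min_{\mathcal X}\ \lambda|\mathcal X|^2+\sum_{s=h}^t|y_s-\mathcal X\phi_s|^2 . \tag{3}$$

It defines a filter $\hat\Gamma=[\,\hat D\;\;{-\hat P}\,]$ through $(\hat\Gamma w)_s=y_s-\hat{\mathcal G}\phi_s$. The error $\Delta=\hat\Gamma-[\Gamma]_h$ is supported on the lags $1,\dots,h$.

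**Lemma 1 (Prediction Error).** With probability at least $1-\delta/2$, the following holds for all $t\in[h,T]$. If $|w_s|\lesssim\sqrt\Lambda$ for all $s<t$, then the estimate at time $t$ satisfies $\sum_{s=h}^t|(\Delta w)_s|^2\lesssim\Lambda^2$.

This is the usual bound for ridge regression. The proof is in Appendix B.

## 4. Adaptive Control of ARX Systems with Strongly Convex Cost

### 4.1 Adaptive Control Setting

**Disturbance feedback controllers:** A policy is a filter $M$ of degree less than $h'$ that plays $u=Mb$. Its trajectory is

$$w^M=W_Mb,\qquad W_M=\begin{bmatrix}D^{-1}+GM\\ M\end{bmatrix}.$$

The comparator class $\mathcal M$ is compact and convex. Its members have degree less than $h_0'=\lfloor h'/2\rfloor-h\ge1$ and satisfy $\sum_k\|M_k\|_{\rm op}\le\kappa$. For a fixed $r>0$, the agent plays in

$$\mathcal M_r=\Big\{M+Z:\ M\in\mathcal M,\ \deg Z<h',\ \sum\nolimits_k\|Z_k\|_{\rm op}\le r\kappa\Big\}.$$

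From now on, $M_t$ denotes the agent's policy at time $t$.

**Loss function:** Each $\ell_t$ is $\mathcal F_t$-measurable, differentiable and $\mu$-strongly convex, with $|\nabla\ell_t(w)|\le L(1+|w|)$. The conditions of Lale et al. (2021) imply these. We do not need their upper bound on the Hessian.

**Regret definition:** We set

$$\mathrm{Regret}(T;M)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(w_t^M)\big),\qquad \mathrm{Regret}(T)=\max_{M\in\mathcal M}\mathrm{Regret}(T;M).$$

**Counterfactual loss:** Given an estimate, define

$$\hat b=\hat\Gamma w,\qquad \hat K=\begin{bmatrix}[\hat D^{-1}\hat P]_h\\ I\end{bmatrix},\qquad \tilde w_t(M)=w_t+\big(\hat K(M\hat b-u)\big)_t,\qquad f_t(M)=\ell_t(\tilde w_t(M)).$$

Thus $\tilde w_t(M)$ removes the estimated effect of the inputs played and adds that of the inputs $M\hat b$. This construction is due to Simchowitz et al. (2020).

> **Algorithm 1** (Lale et al., 2021)
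>
> **Input:** $T$, $h$, $h'$, warm-up length $\tau$, step sizes $\eta_t$.
>
> **Warm-up:** Play $u_t=\zeta_t$ for $0\le t<\tau$. Choose any $M_\tau\in\mathcal M_r$.
>
> **Adaptive control:** For $i=0,1,\dots$, let $t_i=2^i\tau$.
> 1. After observing $y_{t_i}$, solve (3) and recompute $\hat b$ for all past times. In the explore and commit variant, do this only for $i=0$.
> 2. For $t_i\le t<t_{i+1}$, play $u_t=(M_t\hat b)_t$, observe $\ell_t$, and set $M_{t+1}=\mathrm{proj}_{\mathcal M_r}(M_t-\eta_t\nabla f_t(M_t))$.

Throughout, we fix $0<\alpha\le\mu\sigma_e^2$.

### 4.2 Adaptive Control via Explore and Commit Approach

**Theorem 2.** Let $\tau\ge c_0\Lambda^8$ and $\eta_t=12/(\alpha t)$. With probability at least $1-\delta$, the explore and commit variant satisfies

$$\mathrm{Regret}(T)\lesssim\Lambda\tau+\Lambda^5T/\tau .$$

The choice $\tau=\lceil c_0\Lambda^8+\Lambda^2\sqrt T\rceil$ gives $\mathrm{Regret}(T)=\tilde O(\sqrt T)$.

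The proof is in Appendix C. It applies the control inequality once, with the model error left by the warm-up.

### 4.3 Adaptive Control with Closed-Loop Model Estimate Updates

**Definition 3 (Persistence of Excitation).** A policy $M$ is *$\sigma$-exciting* if $\|XW_M\|\ge\sigma\|X\|$ for every filter $X$ supported on the lags $1,\dots,h$.

Equivalently, the matrix that maps $(b_{t-1},\dots,b_{t-N})$ to $\phi_t$ under $M$ has full row rank, with least singular value at least $\sigma$. This is the condition described in Section 4.3 of Lale et al. (2021). The matrix displayed in their Appendix B.2 omits the output-to-output Markov parameters. Our Appendix A.2 shows that their displayed condition also suffices, provided the estimator uses $n$ fewer lags.

**Theorem 4 (Main Theorem).** Let $\sigma\in(0,1]$ and $\tau\ge c_0\Lambda^8\sigma^{-4}$. Run Algorithm 1 with closed-loop updates and

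$$\eta_t=\frac{12}{\alpha\,(t-t_i+\tau)}\qquad\text{for }t_i\le t<t_{i+1}.$$

With probability at least $1-\delta$, we have $\mathrm{Regret}(T;M)\lesssim\Lambda\tau$ simultaneously for all $\sigma$-exciting $M\in\mathcal M$. In particular, if every policy in $\mathcal M_r$ is $\sigma$-exciting and $\tau=\lceil c_0\Lambda^8\sigma^{-4}\rceil$, then

$$\mathrm{Regret}(T)\lesssim\sigma^{-4}\log^9(T/\delta).$$

The proof is in Appendix C. It sums the control inequality over the epochs and inserts the identification inequality.

The theorem in the main text of Lale et al. (2021) leaves the input $\eta_t$ unspecified, and Theorem 4 proves it. Their appendix version takes $\eta_t=12/(\alpha t)$. Its proof uses one auxiliary comparator for all epochs, although that comparator depends on the current estimate. This gap cannot be closed for that schedule.

**Proposition 5.** There is an instance with deterministic, smooth, strongly convex losses, in which every policy in $\mathcal M_r$ is $\frac12$-exciting, with the following property. For $\delta=1/100$, $c_0\Lambda^8\le\tau\le\mathrm{polylog}(T)$ and large $T$, closed-loop updates with $\eta_t=12/(\alpha t)$ give $\mathrm{Regret}(T)\gtrsim T^{1/6}$ with probability at least $1/10$.

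The proof is in Appendix D and is not needed for Theorems 2 and 4.

## 5. Related Works

**System Identification:** The finite-time analysis of (3) in closed loop is due to Lale et al. (2020), building on Abbasi-Yadkori et al. (2011). Lemma 1 repeats their argument. Working with excitation on every time window is classical in adaptive control (Anderson and Johnson, 1982).

**Adaptive Control:** The closest analysis is that of Simchowitz et al. (2020). We take two ideas from it: correcting the comparator for the model error, and keeping a negative quadratic term to absorb first-order errors. The telescoping argument is from Hazan et al. (2007), and the use of slowly moving iterates is from Anava et al. (2015). Simchowitz (2020) gives a pathwise analysis, also using blocks of rounds, for a second-order algorithm with a fixed model estimate.

For fixed quadratic costs, conditions on the optimal controller alone are known to give logarithmic regret in structured problems (Cassel et al., 2020; Vignola et al., 2026). Ziemann and Sandberg (2025) bound the information in the data in terms of the regret to prove lower bounds. Our identification inequality is a comparison of the same kind in the opposite direction.

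# Appendix

Appendix A shows that the noise is exciting on every long window. Appendix B proves the identification inequality. Appendix C proves the control inequality and both regret theorems. Appendix D gives the counterexample, and Appendix E states the two martingale inequalities that we cite.

## A. Persistence of Excitation

### A.1 Excitation of the Noise

Let $\nu_t=(b_t,\zeta_t)$, $\sigma_b=\sigma_e$ and $\sigma_\nu=\min\{\sigma_e,\sigma_u\}$.

**Lemma 6.** There is a constant $c_1$ such that the following hold with probability at least $1-\delta/2$. First, $|\nu_t|\lesssim\sqrt\Lambda$ for all $t\le T$. Second, for $v\in\{b,\nu\}$, every $\varrho>0$, every filter $X$ with $\|X\|_1\le\varrho\|X\|$, and every interval $J\subseteq[N,T]$ with $|J|\ge c_1\Lambda^3\varrho^4$,

$$\sum_{t\in J}|(Xv)_t|^2\ge\tfrac12\sigma_v^2\,|J|\,\|X\|^2 .$$

*Proof.* Let $\Sigma=\mathrm{diag}(\Sigma_E,\sigma_u^2I)$, and suppose first that $x_0=0$. For $q\ge2$, the coordinates of $\nu_t$ have $L^q$ norm $O(\sqrt q)$. For each $k\ge0$, the entries of $\nu_t\nu_{t-k}^\top-\mathbf 1_{k=0}\Sigma$ are martingale differences, with $L^q$ norm $O(q)$ by Cauchy–Schwarz. By Theorem 11, their sums over an interval $J$ have $L^q$ norm $O(q^{3/2}|J|^{1/2})$.

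By Markov's inequality, a variable exceeds twice its $L^q$ norm in absolute value with probability at most $2^{-q}$. Take $q$ to be a large multiple of $\Lambda$, and use a union bound over the $O(T^3)$ choices of interval, lag and entry. This gives $|\nu_t|\lesssim\sqrt\Lambda$. After shifting time and transposing, it also gives

$$\Big|\sum_{t\in J}\nu_{t-j}\nu_{t-k}^\top-\mathbf 1_{j=k}\,\big|J\cap[j,\infty)\big|\,\Sigma\Big|\lesssim\Lambda^{3/2}|J|^{1/2} \tag{4}$$

for all $j,k\ge0$ and all intervals $J\subseteq[0,T]$. A nonzero $x_0$ adds the summable sequence $CA^tx_0$ to the noise. This changes each sum by $O(\sqrt\Lambda)$, so (4) still holds.

Now expand the square and apply (4):

$$\sum_{t\in J}|(Xv)_t|^2\ge\sigma_v^2|J|\,\|X\|^2-O\big(\Lambda^{3/2}|J|^{1/2}\big)\|X\|_1^2 .$$

For large $c_1$, the second term is at most half of the first. ∎

The lemma holds for all filters at once, so $X$ may depend on the entire trajectory.

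### A.2 The Displayed Condition of Lale et al. (2021)

This subsection only compares hypotheses. For a fixed policy $M$ and window $h+n$, their displayed condition reads

$$\|X(I+[P]_{h+n}M)+YM\|\ge\sigma_c\|[X\;\;Y]\|$$

for all $X,Y$ supported on the lags $1,\dots,h+n$. Let $\pi(z)=\det(I-z(A+FC))$. Both $\pi$ and $\pi D^{-1}$ are polynomials of degree at most $n$.

Given $U=[U_y\;\;U_u]$ supported on the lags $1,\dots,h$, take $X=\pi U_yD^{-1}$ and $Y=\pi U_u$. Then $X(I+PM)+YM=\pi UW_M$. Also $\|U\|\lesssim\|[X\;\;Y]\|$, because $\|D\|_1$ and $\|1/\pi\|_1$ are finite. By (2), $\|UW_M\|\gtrsim\sigma_c\|U\|$ once $T\sigma_c$ exceeds a constant. So $M$ is $\sigma$-exciting with $\sigma\gtrsim\sigma_c$.

## B. Estimation and Boundedness Lemmas

*Proof of Lemma 1.* For $s\ge h$ we have $y_s=\mathcal G\phi_s+e_s+\rho_s$, where $\mathcal G$ holds the first $h$ Markov parameters and $\rho_s=CA^hx_{s-h}$. Let $V=\lambda I+\sum_{s=h}^t\phi_s\phi_s^\top$. The normal equations give

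$$(\hat{\mathcal G}-\mathcal G)V=\sum_s(e_s+\rho_s)\phi_s^\top-\lambda\mathcal G .$$

Therefore

$$\Big(\sum_s|(\Delta w)_s|^2\Big)^{1/2}\le|(\hat{\mathcal G}-\mathcal G)V^{1/2}|\le\Big|\sum_se_s\phi_s^\top V^{-1/2}\Big|+\Big(\sum_s|\rho_s|^2\Big)^{1/2}+\sqrt\lambda\,|\mathcal G| .$$

Apply Theorem 10 to each coordinate of $e$, with failure probability $\delta/(2m)$. The bound on $w$ gives $\log\det(V/\lambda)\lesssim h\Lambda$, so the first term is $O(\Lambda)$. It also gives $|\rho_s|\lesssim\sqrt\Lambda/T$ by Assumption 2. Hence the other two terms are $O(\Lambda)$ as well. ∎

From here on we work on the events of Lemmas 1 and 6, which hold together with probability at least $1-\delta$. The rest of Appendices B and C is deterministic. We assume $\tau\ge c_0\Lambda^8$. For $t_i\le T$, let $\Delta_i$ be the error of the estimate at time $t_i$, and put $\varepsilon_i=\|\Delta_i\|_1+1/T$.

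**Lemma 7 (Boundedness).** For any step sizes, $|w_t|\lesssim\sqrt\Lambda$ for all $t\le T$, and

$$\sum_{s=h}^{t_i}|(\Delta_iw)_s|^2\lesssim\Lambda^2,\qquad\varepsilon_i^2\lesssim\Lambda^3/\tau . \tag{5}$$

*Proof.* We have $y=D^{-1}b+Gu$ and $\hat b=b+(\hat\Gamma-\Gamma)w$, and $\hat\Gamma-\Gamma$ has no constant term. Since $\mathcal M_r$ is bounded in $\|\cdot\|_1$, there is a constant $c_2$ with

$$|w_t|\le c_2\Big(\sqrt\Lambda+\max_{i:\,t_i\le t}\varepsilon_i\cdot\max_{s<t}|w_s|\Big), \tag{6}$$

where an empty maximum is zero. Assume inductively that $|w_s|\le2c_2\sqrt\Lambda$ for all $s<t$. For each $t_i\le t$, Lemma 1 gives the first part of (5).

During the warm-up, $w=W_0\nu$, where

$$W_0=\begin{bmatrix}D^{-1}&G\\0&I\end{bmatrix},\qquad W_0^{-1}=\begin{bmatrix}D&-P\\0&I\end{bmatrix}.$$

Both filters have bounded $\|\cdot\|_1$ norm. So $X=\Delta_iW_0$ satisfies $\|\Delta_i\|\lesssim\|X\|$ and $\|X\|_1\lesssim\sqrt h\,\|X\|$. Lemma 6 on $[N,\tau]$ gives

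$$\tau\|\Delta_i\|^2\lesssim\sum_{s=N}^\tau|(\Delta_iw)_s|^2\lesssim\Lambda^2 .$$

Since $\|\Delta_i\|_1^2\le h\|\Delta_i\|^2$, the second part of (5) follows. For large $c_0$ it implies $c_2\varepsilon_i\le\frac12$, and (6) closes the induction. ∎

Fix any $M_\star\in\mathcal M$. Write

$$W_\star=W_{M_\star},\qquad w^\star=W_\star b,\qquad u^\star=M_\star b,\qquad d=w-w^\star,\qquad E=\sum_{t=0}^T|d_t|^2 .$$

**Lemma 8 (Identification Inequality).** If $M_\star$ is $\sigma$-exciting with $\sigma\le1$ and $\tau\ge c_0\Lambda^8\sigma^{-4}$, then

$$t_i\varepsilon_i^2\lesssim\sigma^{-2}\big(\Lambda^3+\Lambda^4E/\tau\big).$$

*Proof.* The filter $X=\Delta_iW_\star$ satisfies $\|X\|\ge\sigma\|\Delta_i\|$, and hence $\|X\|_1\lesssim\sigma^{-1}\sqrt h\,\|X\|$. Apply Lemma 6 on $[N,t_i]$, then use $w^\star=w-d$ and Young's convolution inequality:

$$\sigma^2t_i\|\Delta_i\|^2\lesssim\sum_{s=N}^{t_i}|(\Delta_iw^\star)_s|^2\le2\sum_{s=N}^{t_i}|(\Delta_iw)_s|^2+2\|\Delta_i\|_1^2E\lesssim\Lambda^2+\Lambda^3E/\tau .$$

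The last step is (5). Finally, $\varepsilon_i^2\le2h\|\Delta_i\|^2+2/T^2$. ∎

## C. Details of Strongly Convex Cost Setting

### C.1 Regret under One Model Estimate

**Lemma 9 (Control Inequality).** Suppose the rounds in $\mathcal I=[a,a')\subseteq[\tau,T]$ all use one estimate, with errors $\Delta$ and $\varepsilon$. Suppose $\eta_t=12/(\alpha k_t)$, where $k_t=k_a+t-a$ and $\tau\le k_a\le a$. Then there is $M'\in\mathcal M_r$, determined by $M_\star$ and the estimate, such that $\|M'-M_\star\|_1\lesssim\varepsilon$ and

$$\sum_{t\in\mathcal I}\Big(\ell_t(w_t)-\ell_t(w_t^\star)+\frac\mu8|d_t|^2\Big)\le\Psi_a-\Psi_{a'}+O\big(\tau+\Lambda^2\varepsilon^2|\mathcal I|\big),$$

where $\Psi_t=\frac\alpha{24}(k_t-1)\|M_t-M'\|^2$.

*Proof.* Let $g_t=\nabla f_t(M_t)$ and $E_{\mathcal I}=\sum_{t\in\mathcal I}|d_t|^2$. Let $K$ be $G$ stacked over $I$, so that $d=K(u-u^\star)$.

By (5), $\varepsilon$ is smaller than any given constant when $c_0$ is large. A Neumann series for $\hat D^{-1}$ then gives $\|\hat K-[K]_h\|_1\lesssim\varepsilon$. Hence $w_t$, $w_t^\star$, $\hat b_t$ and $\tilde w_t(M)$, for $M\in\mathcal M_r$, all have norm $O(\sqrt\Lambda)$. On a ball of this radius, $\ell_t$ is $O(\sqrt\Lambda)$-Lipschitz.

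If $\deg Z<h'$, then $|(Zb)_t|$ and $|(Z\hat b)_t|$ are $O(\Lambda\|Z\|)$ by Cauchy–Schwarz. It follows that

$$\|g_t\|\lesssim\Lambda^{3/2},\qquad \|M_t-M_s\|\lesssim|t-s|\,\Lambda^{3/2}/k_t\quad\text{for }s,t\in\mathcal I\text{ with }|t-s|\le\tau . \tag{7}$$

**Step 1: Correcting the comparator.** Let $\bar W$ be $W_\star$ with $D^{-1}$ and $G$ truncated to degree $h$, and set

$$M'=M_\star-M_\star\Delta\bar W .$$

Its degree is at most $2(h_0'-1)+2h<h'$, and $\|M'-M_\star\|_1\lesssim\varepsilon$. So $M'\in\mathcal M_r$.

By (2), we have $\hat b=b+\Delta w$ and $\bar Wb=w^\star$, up to $O(\sqrt\Lambda/T)$ at each time. Therefore

$$M'\hat b-u^\star=M_\star\Delta d+(M'-M_\star)\Delta w+O(\sqrt\Lambda/T).$$

Let $t\ge a+N$ and $\theta_t=\max_{t-N\le s\le t}|d_s|$. The definition of $\tilde w_t$ gives

$$\tilde w_t(M')-w_t^\star=\big((K-\hat K)(u-u^\star)+\hat K(M'\hat b-u^\star)\big)_t .$$

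The last two displays give the first bound below. The second follows from (7), because $u_s=(M_s\hat b)_s$ for $s\in\mathcal I$.

$$|\tilde w_t(M')-w_t^\star|\lesssim\varepsilon\theta_t+\varepsilon^2\sqrt\Lambda+\sqrt\Lambda/T,\qquad|\tilde w_t(M_t)-w_t|\lesssim\Lambda^{7/2}/k_t . \tag{8}$$

**Step 2: Strong convexity.** Since $\tilde w_t$ is affine,

$$f_t(M_t)-f_t(M')+\frac\mu2|\tilde w_t(M_t)-\tilde w_t(M')|^2\le\langle g_t,M_t-M'\rangle .$$

Use (8) to replace the two counterfactual points by $w_t$ and $w_t^\star$. As $k_t\le T$, we obtain for $t\ge a+N$

$$\ell_t(w_t)-\ell_t(w_t^\star)+\frac\mu2|d_t|^2\le\langle g_t,M_t-M'\rangle+O\big(\sqrt\Lambda\,\varepsilon\theta_t+\Lambda\varepsilon^2+\Lambda^4/k_t\big).$$

The term containing $\theta_t$ is at most $\frac{\mu}{8(N+1)}\theta_t^2+O(\Lambda^2\varepsilon^2)$, and $\sum_t\theta_t^2\le(N+1)E_{\mathcal I}$. In each of the first $N$ rounds, the left side and the inner product are both $O(\Lambda^{3/2})$. Summing gives

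$$\sum_{t\in\mathcal I}\big(\ell_t(w_t)-\ell_t(w_t^\star)\big)+\frac{3\mu}8E_{\mathcal I}\le\sum_{t\in\mathcal I}\langle g_t,M_t-M'\rangle+O\big(\tau+\Lambda^2\varepsilon^2|\mathcal I|\big). \tag{9}$$

**Step 3: Gradient descent.** Projection onto $\mathcal M_r$ does not increase the distance to $M'$. Hence

$$\langle g_t,M_t-M'\rangle\le\frac{\alpha k_t}{24}\big(\|M_t-M'\|^2-\|M_{t+1}-M'\|^2\big)+\frac{\eta_t}2\|g_t\|^2 .$$

Telescoping and (7) give

$$\sum_{t\in\mathcal I}\langle g_t,M_t-M'\rangle\le\Psi_a-\Psi_{a'}+\frac\alpha{24}\sum_{t\in\mathcal I}\|M_t-M'\|^2+O(\Lambda^4). \tag{10}$$

**Step 4: From policies to trajectories.** Cut $\mathcal I$ into blocks of length $H=\lceil c_1\Lambda^3h'^2\rceil$, so that $H\lesssim\Lambda^5$ and $H\le\tau$. On a full block $J$ starting at $s$, let $Z=M_s-M_\star$. For $t\in J$, (7) gives

$$u_t-u_t^\star=\big(Zb+(M_t-M_s)b+M_t(\hat b-b)\big)_t=(Zb)_t+O\big(\Lambda^{15/2}/k_t+\varepsilon\sqrt\Lambda\big).$$

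Since $\|Z\|_1\le\sqrt{h'}\,\|Z\|$, Lemma 6 applies on $J$:

$$\frac{\sigma_e^2}2H\|Z\|^2\le\sum_{t\in J}|(Zb)_t|^2\le\sum_{t\in J}\Big(2|d_t|^2+O\big(\Lambda^{15}/k_t^2+\Lambda\varepsilon^2\big)\Big).$$

Also, $\|M_t-M'\|^2\le\frac32\|Z\|^2+O(\Lambda^{13}/k_t^2+\varepsilon^2)$ on $J$. Now sum over the blocks. The incomplete block contributes $O(H)$, and $\sum_t\Lambda^{15}/k_t^2\lesssim\Lambda^{15}/\tau\le\tau$. Thus

$$\sum_{t\in\mathcal I}\|M_t-M'\|^2\le\frac6{\sigma_e^2}E_{\mathcal I}+O\big(\tau+\Lambda\varepsilon^2|\mathcal I|\big). \tag{11}$$

Combine (9), (10) and (11), using $\frac\alpha{24}\cdot\frac6{\sigma_e^2}\le\frac\mu4$. ∎

### C.2 Main Regret Results

By Lemma 7, the warm-up contributes $O(\Lambda\tau)$ to both the regret and $E$. This also settles the case $\tau>T$. The events we work on do not depend on $M_\star$, so $M_\star$ may be chosen in hindsight.

*Proof of Theorem 2.* Apply Lemma 9 to $[\tau,T]$ with $k_t=t$. We have $\Psi_\tau\lesssim\tau$ and $\Psi_{T+1}\ge0$, and $\varepsilon_0^2\lesssim\Lambda^3/\tau$ by (5). ∎

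*Proof of Theorem 4.* Apply Lemma 9 to each epoch. The restart gives $k_a=\tau$, so $\Psi_a\lesssim\tau$, while $\Psi_{a'}\ge0$. There are $O(\Lambda)$ epochs, and epoch $i$ has at most $t_i$ rounds. By Lemma 8,

$$\mathrm{Regret}(T;M_\star)+\frac\mu8E\lesssim\Lambda\tau+\Lambda^2\sum_it_i\varepsilon_i^2\lesssim\Lambda\tau+\frac{\Lambda^6}{\sigma^2}+\frac{\Lambda^7}{\sigma^2\tau}E .$$

Recall that $\tau\ge c_0\Lambda^8\sigma^{-4}$. For large $c_0$, the last term, including its implicit constant, is at most $\mu E/8$. The middle term is at most $\tau$. Hence $\mathrm{Regret}(T;M_\star)\lesssim\Lambda\tau$. ∎

## D. Step Sizes without Restarts

A model update at time $t$ shifts the effective policy by about $t^{-1/2}$, and steps of size $1/t$ correct this slowly. We prove Proposition 5 by changing the losses just before and after one update.

**The instance.** Take $n=p=1$, $m=2$, $A=B=F=0$ and $x_0=0$, so that $y_t=e_t$. Take $h=1$ and $h'=6$, which the appendix version of the theorem in Lale et al. (2021) permits.

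Let the $\xi_t$ be independent uniform signs. Independently, let the $\omega_t$ be i.i.d., equal to $2$ with probability $\frac15$ and to $-\frac12$ otherwise. The noise $e_t=(\xi_t,\xi_{t-1}\omega_t)$ satisfies Assumption 1 with $\Sigma_E=I$. Each of its eight values determines both $\xi_t$ and $\xi_{t-1}$. Choose smooth, compactly supported $\chi_0,\chi_1:\mathbb R^2\to[-1,1]$ that vanish near $0$ and satisfy $\chi_j(e_t)=\xi_{t-j}$.

Let $\mathcal M=\{M_\star\}$ with $M_\star=(1+z)[1\;\;0]$, so that $u_t^\star=\xi_t+\xi_{t-1}$. Let $r\kappa=1/100$. The covariance of $w_t^\star$ has least eigenvalue $(3-\sqrt5)/2>3/8$. Hence every policy in $\mathcal M_r$ is $\frac12$-exciting. As $F=0$, the displayed condition of Lale et al. (2021) holds as well.

Choose an epoch boundary $t_i\in(T/4,T/2]$, and let $n_T=\lfloor T^{2/3}\rfloor$. Set $s_t=1$ on $[t_i-n_T,t_i)$, $s_t=-1$ on $[t_i,t_i+n_T)$, and $s_t=0$ elsewhere. Let $J=[a,a')$ be the union of these two intervals.

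Choose a smooth bounded $\psi$ with bounded derivative, such that $\psi(u)=u$ on $[-3,3]$ and $|\psi''|\le\frac16$. Define

$$\ell_t(y,u)=c_3|y|^2+u^2-2\psi(u)\big(\chi_0(y)+(1+s_t)\chi_1(y)\big).$$

These losses have bounded Hessians and $\partial_u^2\ell_t\ge1$. For a large constant $c_3$, they are uniformly strongly convex. They vanish at $0$ together with their gradients, so they meet all the loss conditions of Lale et al. (2021).

**Preliminary bounds.** We work on the events of Lemmas 1 and 6, and $\tilde O$ hides powers of $\log T$. For $t\ge\tau$ and large $T$, (5) gives $|d_t|\le\sqrt5/100+o(1)\le1/10$. So $|u_t|\le3$, and

$$\ell_t(w_t)-\ell_t(w_t^\star)=(u_t-u_t^\star)^2-2s_t\xi_{t-1}(u_t-u_t^\star). \tag{12}$$

We have $w_tw_t^\top\succeq\frac12w_t^\star w_t^{\star\top}-|d_t|^2I$. By (4), the least eigenvalue of $\sum_{t<t_j}w_tw_t^\top$ is therefore $\gtrsim t_j$ for $j\ge1$. By (5), $\varepsilon_j=\tilde O(t_j^{-1/2})$ for all $j$.

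Sum Lemma 9, with $k_t=t$, over the rounds in $[\tau,a)$. There (12) is nonnegative. At each boundary $t_j$, the change of $M'$ changes $\Psi$ by $O(t_j(\varepsilon_j+\varepsilon_{j-1}))=\tilde O(\sqrt T)$. With $Z_t=M_t-M_\star$, we conclude that

$$\sum_{t<a}|d_t|^2+T\|Z_a\|^2=\tilde O(\sqrt T).$$

Each step moves $Z_t$ by $\tilde O(1/t)$. So $\|Z_t\|$ and $|d_t|$ are $\tilde O(T^{-1/4})$ on $[a-2,a']$. In particular, the projection is inactive on $J$, and $\sum_{t<a'}|d_t|=\tilde O(T^{3/4})$.

Let $\vartheta_j$ be the first row of $\hat{\mathcal G}$ in epoch $j$. Put $\beta_t=(e_t,\dots,e_{t-5})$ and $q_t=s_t\xi_{t-1}\beta_t$. For $t\in J$ in epoch $j$, expanding $u_t=(M_t\hat b)_t$ gives

$$u_t-u_t^\star=\langle Z_t,\beta_t\rangle-\vartheta_j(w^\star_{t-1}+w^\star_{t-2})+\tilde O(T^{-3/4}). \tag{13}$$

**Contribution of the gradient steps.** Since $G=0$, its estimate is $\tilde O(T^{-1/2})$. The losses are smooth, so on $J$

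$$g_t=\partial_u\ell_t(w_t)\,\beta_t+\tilde O(T^{-1/2})=-2q_t+\tilde O(T^{-1/4}).$$

It follows that $Z_{t+1}-Z_t=2\eta_{t_i}q_t+\tilde O(T^{-5/4})$.

Let $Q_t=\sum_{a\le k<t}q_k$, so that $|Q_t|\lesssim n_T$. The means of the two halves of $J$ cancel, so (4) gives $|Q_{a'}|=\tilde O(\sqrt{n_T})$. Sum by parts, and use $2\sum_{t\in J}\langle Q_{t+1},q_t\rangle=|Q_{a'}|^2+\sum_{t\in J}|q_t|^2$:

$$\sum_{t\in J}\langle q_t,Z_t\rangle=\langle Q_{a'},Z_{a'}\rangle-\eta_{t_i}\Big(|Q_{a'}|^2+\sum_{t\in J}|q_t|^2\Big)+\tilde O(n_T^2T^{-5/4})=\tilde O(T^{1/12}). \tag{14}$$

**Contribution of the model update.** Let $v=\mathbb E[\xi_tw_t^\star]=(1,0,1)^\top$. Drop the squares in (12), and use (13), (14) and (4):

$$\mathrm{Regret}(T)\ge2n_T(\vartheta_{i-1}-\vartheta_i)v-\tilde O(T^{1/12}). \tag{15}$$

Let $S_t=\sum_{k=1}^t\xi_k\xi_{k-1}$. For $j\in\{i-1,i\}$, the $(1,1)$ entry of the normal equations is

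$$\vartheta_j\Big(\lambda(1,0,0)^\top+\sum_{k<t_j}\xi_kw_k\Big)=S_{t_j}.$$

By (4) and the bound on $\sum_t|d_t|$, the bracket equals $t_jv+\tilde O(T^{3/4})$. Since $|\vartheta_j|=\tilde O(T^{-1/2})$, we get $\vartheta_jv=S_{t_j}/t_j+\tilde O(T^{-3/4})$. Hence

$$(\vartheta_{i-1}-\vartheta_i)v=\frac{S_{t_{i-1}}-(S_{t_i}-S_{t_{i-1}})}{t_i}+\tilde O(T^{-3/4}).$$

The numerator is a sum of $t_i$ independent uniform signs. By the central limit theorem, it exceeds $\sqrt{t_i}$ with probability at least $0.15$ for large $T$. The events of Lemmas 1 and 6 fail with probability at most $0.01$. So with probability at least $1/10$, (15) gives $\mathrm{Regret}(T)\gtrsim n_T/\sqrt T\gtrsim T^{1/6}$. ∎

## E. Technical Lemmas and Theorems

**Theorem 10 (Abbasi-Yadkori et al., 2011, Theorem 1).** Let the vectors $\phi_s$ be $\mathcal F_{s-1}$-measurable. Let the scalars $Y_s$ be $\mathcal F_s$-measurable, with $\mathbb E[\exp(\gamma Y_s)\mid\mathcal F_{s-1}]\le\exp(\gamma^2R^2/2)$ for all $\gamma\in\mathbb R$. Put $V_t=\lambda I+\sum_{s\le t}\phi_s\phi_s^\top$ with $\lambda>0$. With probability at least $1-\delta$, for all $t$,

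$$\Big|V_t^{-1/2}\sum_{s\le t}\phi_sY_s\Big|^2\le2R^2\log\frac{\det(V_t/\lambda)^{1/2}}{\delta}.$$

**Theorem 11 (Rio, 2009).** For $q\ge2$ and real martingale differences $Y_1,\dots,Y_k$ in $L^q$,

$$\Big\|\sum_{s=1}^kY_s\Big\|_{L^q}^2\le(q-1)\sum_{s=1}^k\|Y_s\|_{L^q}^2 .$$
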